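\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Loss}{\mathcal{L}}

\title{Summing the Neural Tangent Hierarchy on Fresh and Reused Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The predictions of a wide network can be expanded in a coupling $\gamma$ that runs from the neural-tangent scaling to the maximal-update scaling. We ask whether this series converges, and whether it determines the maximal-update limit. We consider Gaussian-initialized multilayer perceptrons of any fixed depth, at infinite width, trained for finitely many steps. We first prove that, if the training and test inputs are linearly independent, each is presented once, and the loss is analytic, then the predictions are analytic in $\gamma$ on all of $[0,\infty)$. The series then converges at small $\gamma$, and an explicit resummation gives the maximal-update limit. This holds for Lipschitz, piecewise-$C^1$ activations, including ReLU. We then prove that, for tanh and the squared loss, the series diverges factorially at the second presentation of an input, for almost all labels and layerwise learning rates. Finally, we construct two smooth activations whose one-hidden-layer networks, on a single repeated input, have identically distributed neural tangent kernel differentials of all orders but different maximal-update limits.
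\end{abstract}

\section{Introduction}

Wide neural networks have two well-known descriptions. With the neural-tangent (NT) scaling~\cite{jacot}, training is governed by the neural tangent kernel (NTK) and corrected order by order by its differentials~\cite{dyer,huang,PDLT,guillen}. With the maximal-update (MU) scaling~\cite{yanghu}, features move by order-one amounts, and one solves self-consistent equations instead~\cite{yanghu,bordelon}. Yaida~\cite{yaida} joined the two by a family of scaling strategies indexed by $s\in[0,1]$ and identified the coupling that organizes the differentials. At width $n$ and fixed depth, it is
\begin{equation}
\gamma\equiv n^{s-1}
\end{equation}
up to a factor of the depth, which we drop. For one hidden layer he showed that the differentials of order $2m$ are $O(\gamma^m)$. He compared small $\gamma$ with quantum electrodynamics, and the MU point $\gamma=1$ with a strongly-coupled theory that needs other methods.

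The comparison invites the question that Dyson put to electrodynamics~\cite{dyson}. \emph{Does the series in $\gamma$ converge, and does it know the strongly-coupled theory?} Estimates at each fixed order cannot tell. To our knowledge the question has not been studied for non-polynomial networks.\footnote{Ref.~\cite{dyer} assumes analyticity in training time, Ref.~\cite{huang} bounds truncations of fixed order, and Ref.~\cite{guillen} gives diagrammatic rules for computing coefficients. Closest to us, Ref.~\cite{bordelon} expands the infinite-width equations in the same coupling and finds numerically that low orders are accurate only when it is small. With a polynomial activation and the squared loss, the finite-step series terminates; this is the setting of the learning-rate analyses in Refs.~\cite{hayou,wen}.} We find that the answer turns on whether data are reused.

In \S\ref{sec:review} we define the series, at infinite width and for a fixed depth and number of steps. In \S\ref{sec:fresh} we take the loss to be analytic and the inputs, test inputs included, to be linearly independent and presented once each. We prove that the series $\sum_m c_m\gamma^m$ of each prediction then has a positive radius of convergence, and that
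\begin{equation}\label{eq:main}
f(\gamma)=\lim_{\kappa\downarrow0}\ \sum_{m=0}^{\infty}\frac{c_m\,\gamma^m}{\Gamma(1+\kappa m)}\qquad\text{for every }\gamma\geq0 .
\end{equation}
In particular, the weak-coupling coefficients determine the MU limit. This holds at every depth, and even for ReLU, which Ref.~\cite{yaida} excludes because of its kink.

In \S\ref{sec:reused} we let an input come back. For tanh with the squared loss, and for almost all labels and layerwise learning rates, the coefficients then grow at least factorially along a subsequence, again at every depth. We also show, by a one-hidden-layer example, that the differentials need no longer determine the MU limit. In \S\ref{sec:map} we collect the resulting cases and say what remains open. Appendix~\ref{app:kinks} justifies the infinite-width limit for activations with kinks.

\section{Review and the Series in $\gamma$}\label{sec:review}

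Consider a multilayer perceptron of depth $L\geq2$,
\begin{equation}
z^{(\ell)}=b^{(\ell)}+W^{(\ell)}h^{(\ell-1)},\qquad h^{(0)}=x\in\R^{n_0},\qquad h^{(\ell)}=\sigma\big(z^{(\ell)}\big),
\end{equation}
with hidden widths $n_1=\cdots=n_{L-1}=n$ and scalar output $f=z^{(L)}$. Biases and weights start as independent centered Gaussians with variances $C_b^{(\ell)}\geq0$ and $C_W^{(\ell)}/n_{\ell-1}>0$. Their learning rates at step $t$ are $n^s\eta_t\lambda_b^{(\ell)}$ and $n^s\eta_t\lambda_W^{(\ell)}/n_{\ell-1}$. In the last layer, both the variances and the learning rates carry an extra factor $n^{-s}$. This is the family of Ref.~\cite{yaida}. We write $\lambda$ for the list of all $\lambda_{b,W}^{(\ell)}$ and $\eta$ for the schedule.

We call $\sigma$ \emph{admissible} if it is nonconstant, Lipschitz, and continuously differentiable outside a finite set, on which $\sigma'$ may be given any values. We call it \emph{smooth} if, in addition, it is $C^\infty$ and every derivative of positive order is bounded. Thus ReLU is admissible, and tanh, GELU and SWISH are smooth.

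A \emph{protocol} is a finite list of \emph{presentations} $\alpha=1,\ldots,M$, each with an input $x_\alpha$, a label $y_\alpha$ and a step $t_\alpha$, where $t_1\leq\cdots\leq t_M$. Presentations with the same step form a batch, whose inputs are distinct. We write $\beta\prec\alpha$ if $t_\beta<t_\alpha$. The \emph{prediction} $f_\alpha$ is the output on $x_\alpha$ just before the update at step $t_\alpha$. That update descends the sum of the losses $\Loss(f_\alpha,y_\alpha)$ over the batch. Test inputs are included as a final batch.

\subsection{Opening the Loop}

Put $\epsilon\equiv\sqrt\gamma$, and rescale the last layer as $a\equiv\epsilon nW^{(L)}$ and $a_0\equiv\epsilon b^{(L)}$. Their entries have initial variances $C_W^{(L)}$ and $C_b^{(L)}/n$, and
\begin{equation}\label{eq:output}
\epsilon f=a_0+\tfrac1n\,a\cdot h^{(L-1)} .
\end{equation}
Define backward signals by $p^{(L-1)}=a$, $g^{(\ell)}=\sigma'(z^{(\ell)})\,p^{(\ell)}$ entrywise, and $p^{(\ell-1)}=W^{(\ell)\top}g^{(\ell)}$. The presentation $\alpha$ then contributes the updates
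\begin{equation}\label{eq:updates}
\begin{aligned}
\delta b^{(\ell)}&=\lambda_b^{(\ell)}\xi_\alpha\, g^{(\ell)}_\alpha,&
\delta W^{(\ell)}&=\frac{\lambda_W^{(\ell)}\xi_\alpha}{n_{\ell-1}}\,g^{(\ell)}_\alpha h^{(\ell-1)\top}_\alpha\quad(\ell<L),\\
\delta a_0&=\lambda_b^{(L)}\xi_\alpha,&
\delta a&=\lambda_W^{(L)}\xi_\alpha\, h_\alpha^{(L-1)},
\end{aligned}
\end{equation}
where the \emph{drive} is
\begin{equation}\label{eq:drive}
\xi_\alpha=-\epsilon\,\eta_{t_\alpha}\,\partial_f\Loss(f_\alpha,y_\alpha) .
\end{equation}

For the moment, ignore \eqref{eq:drive} and treat $\xi\in\R^M$ as a free variable. Let $F^{(n)}_\alpha(\xi)$ be the resulting value of \eqref{eq:output} at the presentation $\alpha$. It depends only on the $\xi_\beta$ with $\beta\prec\alpha$, and its law does not depend on $s$.\footnote{That the coupling acts as an output scale is the observation behind lazy training~\cite{chizat}.}

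For smooth $\sigma$, the Taylor series of $F^{(n)}$ at $\xi=0$ is the neural tangent hierarchy. Indeed, expanding the updates shows that a coefficient of order $k$ is $\epsilon^{1-k}n^{sk}$ times a linear combination of contractions of $k+1$ derivatives of $f$ with $k$ learning-rate tensors, all evaluated at initialization. These contractions are the $(k-1)$-th-order differentials of the NTK in Ref.~\cite{yaida}. Each such coefficient is a homogeneous polynomial of degree $k$ in $\lambda$.

\subsection{Taking the Width to Infinity}

We use the master theorem of tensor programs in the following form~\cite{yanghu,golikov}. Consider a fixed finite computation that starts from finitely many scalars and vectors with independent standard Gaussian entries. It may use three operations:
\begin{itemize}
\item multiplication by one of finitely many independent $n\times n$ matrices with independent $\N(0,C/n)$ entries, or by its transpose;
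\item coordinatewise application of a $C^\infty$ function of earlier vectors and scalars, all of whose derivatives are polynomially bounded;
\item averaging over coordinates.
\end{itemize}
If the initial scalars are deterministic and converge as $n\to\infty$, then every computed scalar converges in $L^q$, for all $q<\infty$, to a constant that depends only on their limits.

For smooth $\sigma$, this applies to $F^{(n)}(\xi)$ and to each of its derivatives in $\xi$. Since $\xi$ may be replaced by any convergent sequence, each derivative converges in $L^2$, uniformly over compact sets of $\xi$, to a continuous limit. Hence $F\equiv\lim F^{(n)}$ is $C^\infty$, and its Taylor coefficients are the limits of those of $F^{(n)}$. By Sobolev embedding, $F^{(n)}\to F$ locally uniformly in probability. Flipping the signs of $a$, $a_0$ and $\xi$ shows that $F$ is odd.

The limit is computed as follows~\cite{yanghu,bordelon}. Each hidden layer carries random vectors in $\R^M$, indexed by presentations, which obey
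\begin{equation}\label{eq:site}
z^{(\ell)}=u^{(\ell)}+A^{(\ell)}g^{(\ell)},\qquad p^{(\ell)}=r^{(\ell)}+B^{(\ell)}h^{(\ell)},\qquad h_\alpha=\sigma(z_\alpha),\qquad g_\alpha=\sigma'(z_\alpha)p_\alpha .
\end{equation}
Here $u^{(\ell)}\sim\N(0,K^{(\ell)})$ and $r^{(\ell)}\sim\N(0,S^{(\ell)})$ are independent. Set $\Phi^{(\ell)}=\E[h^{(\ell)}h^{(\ell)\top}]$ and $G^{(\ell)}=\E[g^{(\ell)}g^{(\ell)\top}]$, with $\Phi^{(0)}_{\alpha\beta}=x_\alpha\cdot x_\beta/n_0$ and $G^{(L)}_{\alpha\beta}=1$. Then
\begin{align}
K^{(\ell)}_{\alpha\beta}&=C_b^{(\ell)}+C_W^{(\ell)}\Phi^{(\ell-1)}_{\alpha\beta},\qquad
S^{(\ell)}_{\alpha\beta}=C_W^{(\ell+1)}G^{(\ell+1)}_{\alpha\beta},\label{eq:KS}\\
A^{(\ell)}_{\alpha\beta}&=1_{\beta\prec\alpha}\,\xi_\beta\big(\lambda_b^{(\ell)}+\lambda_W^{(\ell)}\Phi^{(\ell-1)}_{\alpha\beta}\big)
+C_W^{(\ell)}\,\E\big[\partial h^{(\ell-1)}_\alpha/\partial r^{(\ell-1)}_\beta\big],\label{eq:A}\\
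B^{(\ell)}_{\alpha\beta}&=1_{\beta\prec\alpha}\,\xi_\beta\lambda_W^{(\ell+1)}G^{(\ell+1)}_{\alpha\beta}
+C_W^{(\ell+1)}\,\E\big[\partial g^{(\ell+1)}_\alpha/\partial u^{(\ell+1)}_\beta\big],\label{eq:B}\\
F_\alpha&=\lambda_b^{(L)}\sum_{\beta\prec\alpha}\xi_\beta+\E\big[p^{(L-1)}_\alpha h^{(L-1)}_\alpha\big].\label{eq:F}
\end{align}
The derivative terms, called responses, are absent from $A^{(1)}$ and $B^{(L-1)}$. Each $A$ is strictly lower triangular and each $B$ is lower triangular. The equations are an explicit recursion. For each $\alpha$ in turn, a forward sweep through the layers produces row $\alpha$ of $K$ and $A$, and then a backward sweep produces row $\alpha$ of $S$ and $B$.

Now restore \eqref{eq:drive}, with a $C^\infty$ loss. As $n\to\infty$ at fixed $\gamma>0$, the predictions converge in probability to the solution of the triangular system
\begin{equation}\label{eq:closed}
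f_\alpha=\epsilon^{-1}F_\alpha(\xi),\qquad \xi_\beta=-\epsilon\,\eta_{t_\beta}\,\partial_f\Loss(f_\beta,y_\beta).
\end{equation}
Because $F$ is odd, $f_\alpha$ extends to an even $C^\infty$ function of $\epsilon\in\R$. Its Taylor series,
\begin{equation}\label{eq:series}
f_\alpha(\gamma)\sim\sum_{m\geq0}c_{\alpha,m}\,\gamma^m ,
\end{equation}
is our object of study. The term $c_{\alpha,0}$ is the frozen-kernel prediction started from zero output, and $f_\alpha(1)$ is the MU prediction.

\section{Summing the Series on Fresh Data}\label{sec:fresh}

Call a protocol \emph{fresh} if $x_1,\ldots,x_M$ are linearly independent. One pass over generic data is fresh as long as $M\leq n_0$.

On a fresh input, the preactivation has a Gaussian component that earlier presentations have not revealed. Training adds a variance proportional to $\gamma$, so a slightly negative $\gamma$ leaves the total variance positive. The instability at negative coupling on which Dyson's argument rests is therefore absent. We make this precise for one layer in \S\ref{subsec:layer} and for the whole network in \S\ref{subsec:network}.

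\subsection{Integrating Out One Layer}\label{subsec:layer}

Drop the layer index. Let $D=D(z)$ be the diagonal matrix with entries $\sigma'(z_\alpha)$, and let $\N_K$ denote the centered Gaussian density with covariance $K$.

\begin{lemma}\label{lem:layer}
Let $\sigma$ be admissible, $K$ positive definite, $S$ positive semidefinite, $A$ strictly lower triangular and $B$ lower triangular. Define $z$ by \eqref{eq:site}. Then $z$ has the everywhere positive density
\begin{equation}\label{eq:density}
\N_{\Sigma}(z-\mu),\qquad \Sigma\equiv K+ADSDA^\top,\qquad \mu\equiv ADB\,\sigma(z).
\end{equation}
If $P$ is a polynomial in the entries of $r$, $z$, $\sigma(z)$ and $\sigma'(z)$, then $\E[P]$ extends holomorphically in the free entries of $(K,S,A,B)$ to a complex neighborhood of the given point.
\end{lemma}

\begin{proof}
We have $u=z-\mu-ADr$. Since $A$ is strictly lower triangular and $B$ is lower triangular, $u_\alpha-z_\alpha$ depends only on $r$ and on $z_1,\ldots,z_{\alpha-1}$. For fixed $r$, the map $z\mapsto u$ is thus a bijection, and it preserves Lebesgue measure by Fubini's theorem. No derivative of $\sigma'$ is involved.\footnote{This is a finite-dimensional Girsanov transformation. Its use in dynamical mean-field theory goes back at least to Ref.~\cite{benarous}.} The joint law of $(z,r)$ is therefore
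\begin{equation}\label{eq:joint}
\N_K(z-\mu-ADr)\,dz\;\mathbb{P}(dr).
\end{equation}
At fixed $z$, the integral over $r$ is Gaussian and gives \eqref{eq:density}. Given $z$, the vector $r$ is Gaussian with mean $SDA^\top\Sigma^{-1}(z-\mu)$ and covariance $S-SDA^\top\Sigma^{-1}ADS$. Hence
\begin{equation}\label{eq:integral}
\E[P]=\int Q\;\N_\Sigma(z-\mu)\,dz ,
\end{equation}
where $Q$ is a polynomial in $z,\sigma(z),\sigma'(z),A,B,S$ and $\Sigma^{-1}$.

Since $\sigma'$ is bounded, $\Sigma$ stays in a compact set of positive definite matrices as $z$ varies. Also $|\mu_\alpha|\leq C(1+\sum_{\beta<\alpha}|z_\beta|)$, so induction on $\alpha$ gives $|z|\leq C(1+|z-\mu|)$. A complex perturbation of $(K,S,A,B)$ of size $\delta$ changes $\Sigma$ by $O(\delta)$ and $\mu$ by $O(\delta(1+|z|))$, uniformly in $z$. For small $\delta$, then, $\Sigma^{-1}$ and $(\det\Sigma)^{-1/2}$ remain holomorphic and bounded, and
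\begin{equation}\label{eq:dominate}
\mathrm{Re}\,(z-\mu)^\top\Sigma^{-1}(z-\mu)\geq c|z|^2-C .
\end{equation}
The integrand in \eqref{eq:integral} is holomorphic in the parameters and has a fixed integrable majorant. Its integral is therefore holomorphic.
\end{proof}

The responses can be brought to the same form. For smooth $\sigma$ and positive definite $K$,
\begin{equation}\label{eq:responses}
\E\Big[\frac{\partial g_\alpha}{\partial u_\beta}\Big]=\E\big[g_\alpha\,(K^{-1}u)_\beta\big],\qquad
\E\Big[\frac{\partial h_\alpha}{\partial r_\beta}\Big]=\E\big[h_\alpha\,\sigma'(z_\beta)\,(A^\top K^{-1}u)_\beta\big],
\end{equation}
where all vectors and matrices are truncated to indices at most $\alpha$. The first identity is Gaussian integration by parts. For the second, shift $r_\beta$ inside the factor $\N_K$ of \eqref{eq:joint} and differentiate; this does not require $S$ to be invertible. Since $u=z-Ag$, both right-hand sides are sums of expectations covered by Lemma~\ref{lem:layer}, with coefficients analytic in $(K,A,B)$. For admissible $\sigma$ we take \eqref{eq:responses} as the definition of the responses, for $\beta\leq\alpha$.

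\subsection{Reaching the Maximal-Update Limit}\label{subsec:network}

\begin{theorem}\label{thm:fresh}
Let $\sigma$ be admissible, let $L\geq2$, and let the protocol be fresh. Then $F$ is real analytic on all of $\R^M$.

Suppose also that the loss is real analytic in $f\in\R$. Then for each fixed $\gamma>0$ the finite-width predictions converge in probability to $f_\alpha(\gamma)$, and $f_\alpha$ is analytic on a complex neighborhood of $[0,\infty)$. The series \eqref{eq:series} has a positive radius of convergence, and \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
We follow the recursion \eqref{eq:KS}--\eqref{eq:F} in its order of evaluation. The induction hypothesis is that every entry computed so far is real analytic in $\xi\in\R^M$, and that every leading block of a $K^{(\ell)}$ computed so far is positive definite for every real $\xi$.

By freshness, $\Phi^{(0)}$ and $K^{(1)}$ are positive definite. Suppose the leading $\alpha\times\alpha$ block of $K^{(\ell)}$ is positive definite. By Lemma~\ref{lem:layer}, $(z^{(\ell)}_1,\ldots,z^{(\ell)}_\alpha)$ has a positive density. As $\sigma$ is continuous and nonconstant, no nontrivial combination $\sum_{\beta\leq\alpha}v_\beta\sigma(z^{(\ell)}_\beta)$ vanishes almost surely. So the corresponding blocks of $\Phi^{(\ell)}$ and $K^{(\ell+1)}$ are positive definite.\footnote{Linear independence of the features throughout MU training is also the subject of Ref.~\cite{chen}. If the first layer is frozen, our induction can start at the second layer. It then suffices that $\Phi^{(1)}$ be positive definite, and $M$ need not be bounded by $n_0$.}

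Every new entry is built from expectations of the kind in Lemma~\ref{lem:layer}, whose parameters were computed earlier. During the forward sweep, row $\alpha$ of $S$ and $B$ is not yet known. It does not affect $z_1,\ldots,z_\alpha$ or the second expression in \eqref{eq:responses}, so we set it to zero there. Each new entry is thus a composition of analytic maps. This completes the induction, and $F$ is analytic.

Convergence of the finite-width predictions was shown in \S\ref{sec:review} for smooth $\sigma$. Appendix~\ref{app:kinks} extends it, along with the oddness of $F$, to admissible $\sigma$.

Since $F$ is odd and analytic, $\epsilon^{-1}F(\epsilon v)$ is analytic in $(\epsilon,v)\in\R\times\R^M$ and even in $\epsilon$. By induction on $\alpha$ in \eqref{eq:closed}, each $f_\alpha$ is an even analytic function of $\epsilon\in\R$. It is therefore an analytic function of $\gamma=\epsilon^2$ near every point of $[0,\infty)$.

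Finally, we use Mittag-Leffler's summation theorem~\cite{hardy}. If a power series of positive radius continues analytically along the segment from $0$ to $\gamma$, then the right-hand side of \eqref{eq:main} equals the value of the continuation at $\gamma$.
\end{proof}

For smooth $\sigma$, the coefficients in \eqref{eq:main} are built from the large-width limits of rescaled differentials at initialization. These do not depend on $s$, so the NT hierarchy at $s=0$ determines the MU predictions at $s=1$. For ReLU, the $c_{\alpha,m}$ are the Taylor coefficients of the infinite-width prediction.

\subsection{Computing a Radius of Convergence}\label{subsec:radius}

The resummation is needed, because the radius can be small. Take $L=2$, $C_W^{(\ell)}=1$ and $C_b^{(\ell)}=0$, and train only the first-layer weights, with $\lambda_W^{(1)}=1$. Make one step of size $\eta$ on $(x,y)$ with the loss $\frac12(f-y)^2$, where $\eta y\neq0$. Test on $x_*$, where $|x|^2=|x_*|^2=n_0$ and the two inputs make an angle $\vartheta\in(0,\pi/2)$. Then
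\begin{equation}\label{eq:onestep}
F_*=\E\big[a\,\sigma\big(z_*+\xi\cos\vartheta\;a\,\sigma'(z)\big)\big],\qquad \xi=\epsilon\eta y,
\end{equation}
where $a,z,z_*$ are standard Gaussians, $a$ is independent of $(z,z_*)$, and $\E[zz_*]=\cos\vartheta$.

\begin{proposition}\label{prop:radius}
For both ReLU and tanh, the radius of convergence of $f_*(\gamma)$ is $\tan^2\vartheta/(\eta y)^2$.
\end{proposition}

\begin{proof}
For ReLU, integration by parts in $a$ turns \eqref{eq:onestep} into a Gaussian orthant probability, and
\begin{equation}\label{eq:relu}
f_*(\gamma)=\eta y\cos\vartheta\Big[\frac12-\frac1{2\pi}\arctan\sqrt{\tan^2\vartheta+\gamma\eta^2y^2}\,\Big].
\end{equation}
The nearest singularity is the zero of the square root.

For tanh, write $\sigma'(z)=\E[e^{i\omega z}]$, where $\omega$ has density $\omega/(2\sinh(\pi\omega/2))$. Let $\Omega$ be the sum of $2m+1$ further independent copies of $\omega$. The coefficient of $\xi^{2m+1}$ in \eqref{eq:onestep} is
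\begin{equation}\label{eq:coefficient}
\frac{\cos^{2m+1}\vartheta}{2^m m!}\,\E\big[\sigma'(z)^{2m+1}\sigma^{(2m+1)}(z_*)\big]
=\frac{(-1)^m\cos^{2m+1}\vartheta}{2^m m!}\,\E\Big[\omega^{2m}e^{-\frac12\omega^2\sin^2\vartheta-\frac12(\Omega+\omega\cos\vartheta)^2}\Big].
\end{equation}
The last expectation is at most $(2m/(e\sin^2\vartheta))^m$, as one sees by maximizing over $\omega$. For a lower bound, restrict $\omega$ to the unit interval starting at the maximizer $\sqrt{2m}/\sin\vartheta$, which costs a factor $e^{-O(\sqrt m)}$. For any $\delta>0$, the central limit theorem gives $|\Omega+\omega\cos\vartheta|\leq\delta\sqrt m$ with probability bounded below, uniformly over this interval. So the upper bound is sharp up to a factor $e^{o(m)}$, and the $m$-th root of the absolute value of \eqref{eq:coefficient} tends to $\cot^2\vartheta$.
\end{proof}

The singularity sits where the unrevealed variance $\sin^2\vartheta$ is cancelled by the added variance $\xi^2\cos^2\vartheta$. It reaches the origin when the test input becomes the training input. There \eqref{eq:relu} acquires a term proportional to $\sqrt\gamma$, and no power series in $\gamma$ exists for ReLU. We turn next to smooth activations, for which one does exist.

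\section{Breaking the Series on Reused Data}\label{sec:reused}

In this section the loss is $\frac12(f-y)^2$, the activation is smooth, and repeated inputs keep their labels. We write $y$ for the list of labels of the distinct inputs. No linear independence is assumed.

\subsection{Divergence at Every Depth}

We consider activations with
\begin{equation}\label{eq:pd}
\sigma'(z)=\sigma'(0)\,\E[e^{i\omega z}],\qquad\sigma'(0)>0,
\end{equation}
where $\omega$ is a symmetric random variable that is not almost surely zero. Smoothness gives $\omega$ moments of all orders. We call $\sigma$ \emph{tanh-like} if $\omega$ has a density bounded below by $ce^{-C|\omega|}$. The functions tanh, arctan and the logistic sigmoid are tanh-like. The functions erf and sin satisfy \eqref{eq:pd} but are not tanh-like.

\begin{theorem}\label{thm:diverge}
Let $L\geq2$, and let $\sigma$ be smooth and satisfy \eqref{eq:pd}. Below, ``almost every'' refers to Lebesgue measure.
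\begin{enumerate}
\item[(a)] Let $\sigma$ be tanh-like, and let $\alpha$ be the second presentation of an input. For every positive schedule $\eta$ and almost every $(\lambda,y)$,
\[
\limsup_{m\to\infty}\big(|c_{\alpha,m}|/m!\big)^{1/m}>0 .
\]
\item[(b)] Let $\sigma$ be tanh-like, and let the batch size be one. For almost every $(\eta,\lambda,y)$, the series of every prediction made after a second presentation has zero radius of convergence.
\item[(c)] Let $\alpha$ be the third presentation of an input, with $\sigma$ not necessarily tanh-like. For almost every $(\eta,\lambda,y)$, the series of $f_\alpha$ has zero radius of convergence.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:fresh} and part (a) give a dichotomy. Take a tanh network of any depth, any positive schedule, and a protocol whose distinct inputs are linearly independent. For almost all labels and layerwise learning rates, \emph{all the predictions have convergent series if and only if no input is presented twice}.\footnote{Reusing batches is also known to change which targets are learnable in few steps, in a different limit where the input dimension diverges~\cite{dandi}.}

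The coefficients of a deep network are sums of many terms of both signs. To rule out cancellations, we use their polynomial dependence on the hyperparameters, so that one large monomial is enough.\footnote{Deducing generic divergence from a single divergent case in this way is an idea of Lelong~\cite{lelong}. P\'erez-Marco~\cite{perez} applied it to Birkhoff normal forms.}

\begin{lemma}\label{lem:monomial}
Each $c_{\alpha,m}$ is a polynomial in $(\eta,\lambda,y)$, homogeneous of degree $2m+1$ in $y$ and of total degree $O(m)$. Its part of degree $2m+1$ in $\lambda$ is the Taylor term of $F_\alpha$ of order $2m+1$, evaluated at $\xi_\beta=\eta_{t_\beta}y_\beta$.

Let $\|c_{\alpha,m}\|$ be the largest absolute value of its coefficients. If the series \eqref{eq:series} has a positive radius on a set of $(\eta,\lambda,y)$ of positive measure, then $\|c_{\alpha,m}\|\leq C^{m+1}$. If $(|c_{\alpha,m}|/m!)^{1/m}\to0$ on a set of positive measure, then $(\|c_{\alpha,m}\|/m!)^{1/m}\to0$. The same conclusions hold with $\eta$ fixed and $(\lambda,y)$ as the variables.
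\end{lemma}

\begin{proof}
Let $\widehat F(y)$ solve $\widehat F=F(\xi)$ with $\xi_\beta=\eta_{t_\beta}(y_\beta-\widehat F_\beta)$. By \eqref{eq:closed}, $\epsilon f=\widehat F(\epsilon y)$. Thus $c_{\alpha,m}$ is the Taylor term of $\widehat F_\alpha$ of degree $2m+1$.

The term of order $k$ in $F_\alpha$ has degree $k$ in $\lambda$ and contains $k$ factors $\eta_{t_\beta}(y_\beta-\widehat F_\beta)$ with $\beta<\alpha$. By induction on $\alpha$, a monomial of $\widehat F_\alpha$ with degree $j$ in $y$ has the same degree $d$ in $\eta$ and in $\lambda$, where $j\leq d\leq\alpha j$. Moreover, $d=j$ exactly when no factor $\widehat F_\beta$ is used. This proves the first paragraph of the lemma.

For the rest, we use the inequality of Brudnyi and Ganzburg~\cite{brudnyi}. For a polynomial $P$ of degree $d$, a cube $Q\subset\R^N$ and a set $E\subset Q$ of positive measure,
\[
\sup_Q|P|\leq\big(4N|Q|/|E|\big)^d\,\sup_E|P| .
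\]
Also $\|P\|\leq C_Q^{\,d}\sup_Q|P|$, by Bernstein's growth inequality in each variable and Cauchy's estimates. Under either hypothesis, the assumed bound holds uniformly on some bounded set $E$ of positive measure; for the second hypothesis this is Egorov's theorem. Passing from $E$ to the coefficients costs only a factor $C^{m+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diverge}]
We look only at monomials in which the sole layerwise rate is $\lambda_0\equiv\lambda_b^{(L-1)}$. To find them, set all the other rates to zero. The lower layers are then frozen, and
\begin{equation}\label{eq:reduced}
F_\alpha=\E[a\,\sigma(z_\alpha)],\qquad z_\alpha=u_\alpha+\lambda_0\sum_{\beta\prec\alpha}\xi_\beta\,a\,\sigma'(z_\beta).
\end{equation}
Here $a\sim\N(0,C_W^{(L)})$ is independent of the Gaussian vector $u$, and equal inputs have equal $u_\alpha$. Write $z\sim\N(0,K_0)$ for this common value on the repeated input, and $y_0$ for its label. Below, $c>0$ denotes constants that do not depend on $m$ or $k$.

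(a) Let $\beta$ be the first presentation of the input. Put $\phi(v)\equiv\E[a\,\sigma(z+va\sigma'(z))]$, with Taylor series $\sum_m\phi_mv^{2m+1}$. By Lemma~\ref{lem:monomial}, the coefficient of $(\lambda_0y_0)^{2m+1}$ in $c_{\alpha,m}$ is $\eta_{t_\beta}^{2m+1}\phi_m$. As in \eqref{eq:coefficient},
\[
|\phi_m|=\frac{(C_W^{(L)})^{m+1}\sigma'(0)^{2m+2}}{2^m m!}\;\E\big[\omega^{2m}e^{-K_0(\omega+\Omega)^2/2}\big],
\]
where $\Omega$ is the sum of $2m+1$ further independent copies of $\omega$. Restrict to the event that all these copies lie in $[-2,-1]$ and that $\omega\in[|\Omega|,|\Omega|+1]$. Because $\sigma$ is tanh-like, this event has probability at least $c^{m+1}$. On it, $\omega\geq2m$ and $|\omega+\Omega|\leq1$. Hence
\begin{equation}\label{eq:factorial}
|\phi_m|\geq c^{m+1}m^{2m}/m!\geq c^{m+1}m! ,
\end{equation}
and Lemma~\ref{lem:monomial} gives (a).

(b) Let $\beta<\alpha$ be the first two presentations of the input, and let $\nu>\alpha$. Suppose the series of $f_\nu$ has a positive radius on a set of positive measure. Then $\|c_{\nu,m}\|\leq C^{m+1}$. Set all step sizes to zero except $\eta_{t_\beta}$ and $\eta_{t_\alpha}$, and put $v=\lambda_0\eta_{t_\beta}y_0$. By \eqref{eq:reduced}, the term of $\widehat F_\nu$ linear in $\eta_{t_\alpha}$ is
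\[
\eta_{t_\alpha}\lambda_0\,\big(y_0-\phi(v)\big)H(v),\qquad
H(v)\equiv\E\big[a^2\sigma'\big(z+va\sigma'(z)\big)\,\sigma'\big(u_\nu+va\sigma'(z)\big)\big].
\]
In $y_0H(v)$ the degree in $y_0$ exceeds the degree in $\eta_{t_\beta}$ by one, while in $\phi(v)H(v)$ the two degrees agree. The two parts thus share no monomials, and the Taylor series of both $H$ and $\phi H$ converge. By \eqref{eq:pd}, $H(0)$ is a positive multiple of an average of Gaussian characteristic functions, so $H(0)>0$. The Taylor series of $\phi$ then converges, contradicting \eqref{eq:factorial}.

(c) Let $\xi_1$ and $\xi_2$ be the drives at the first two presentations, and set the other drives to zero. Take $k$ odd and $2m+1=5k$. Expanding \eqref{eq:reduced} first in $\xi_2$ and then in $\xi_1$, we find that the coefficient of $\lambda_0^{5k}\xi_1^{4k}\xi_2^k$ in $F_\alpha$ is
\begin{equation}\label{eq:third}
\frac{\E[a^{5k+1}]}{(4k)!\,k!}\;\E\Big[\sigma'(z)^{4k}\,\partial_z^{4k}\big(\sigma'(z)^k\sigma^{(k)}(z)\big)\Big].
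\end{equation}
Let $\omega_0,\ldots,\omega_{5k}$ be independent copies of $\omega$. Up to a sign and a factor $\sigma'(0)^{5k+1}$, the last expectation equals
\[
\E\Big[\omega_0^{k-1}\,(\omega_0+\cdots+\omega_k)^{4k}\,e^{-K_0(\omega_0+\cdots+\omega_{5k})^2/2}\Big].
\]
The integrand is nonnegative because $k-1$ is even. Choose a compact interval $J\subset(0,\infty)$ of positive probability. Condition on $\omega_0,\ldots,\omega_k\in J$ and $\omega_{k+1},\ldots,\omega_{2k+1}\in-J$, an event of probability at least $c^k$. The total sum then has mean zero and variance $O(k)$. By Jensen's inequality, the exponential has conditional mean at least $c^k$. The prefactor is at least $c^kk^{4k}$, and $\E[a^{5k+1}]\geq c^kk^{5k/2}$. So \eqref{eq:third} is at least $c^kk^{3k/2}$ in absolute value.

By Lemma~\ref{lem:monomial}, this number is a coefficient of $c_{\alpha,m}$. It grows faster than any exponential in $m$, which gives (c).
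\end{proof}

\subsection{Two Theories with One Hierarchy}

A divergent series may still determine the function it came from. On reused data, however, even the complete law of all the differentials can fail to do so.

Take nonzero, nonnegative $C^\infty$ functions $\psi_1$ and $\psi_2$ with compact supports in $(1,2)$ and $(3,4)$, respectively. Define two smooth activations by
\begin{equation}
\sigma_\pm(z)\equiv\psi_1(z)+\psi_2(\pm z).
\end{equation}

\begin{theorem}\label{thm:twins}
Let $L=2$, and let every presentation use the same input $x\neq0$. At every width and every $s$, the output, the NTK and all its differentials at initialization have the same joint law for $\sigma_+$ and $\sigma_-$. In particular, the two networks have the same series \eqref{eq:series} at every step.

Nevertheless, fix any $\gamma>0$, such as the MU value $\gamma=1$. Let the first step size and the label be nonzero, and let $\Lambda\equiv\lambda_b^{(1)}+\lambda_W^{(1)}|x|^2/n_0>0$. Then the two infinite-width predictions after one step differ, for all but at most one value of $\lambda_W^{(2)}$.
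\end{theorem}

\begin{proof}
Flip the signs of the incoming weights and bias of each hidden neuron whose initial preactivation satisfies $|z_j|\in(3,4)$. This map preserves the initial distribution. Neuron by neuron, it carries the Taylor expansion of the $\sigma_+$ network in its parameters to that of the $\sigma_-$ network, with the flipped parameters reversed in sign. Contractions with the diagonal learning-rate tensor are unchanged by such reversals. This proves the first claim.

After one step, with $z\sim\N(0,K_0)$ and $K_0=K^{(1)}_{11}>0$,
\[
F_2=\lambda_b^{(2)}\xi+\E\Big[\big(a+\lambda_W^{(2)}\xi\,\sigma(z)\big)\,\sigma\big(z+\Lambda\xi a\sigma'(z)\big)\Big],\qquad\xi=\epsilon\eta_{t_1}y\neq0 .
\]
This is affine in $\lambda_W^{(2)}$, so it suffices to show that the two slopes differ. The slope is $\xi\,\E[\sigma(z)\sigma(z+\Lambda\xi a\sigma'(z))]$. Neurons that start and end in the same bump contribute equally for $\sigma_+$ and $\sigma_-$, by reflection. The remaining neurons contribute $\xi$ times
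\[
\sum_{i\neq j}\iint\N_{K_0}(z)\,\psi_i(z)\,\psi_j(z')\,\N_{v_i(z)}(z'\mp z)\,dz\,dz',\qquad
v_i(z)\equiv C_W^{(2)}\Lambda^2\xi^2\psi_i'(z)^2 ,
\]
where points with $v_i(z)=0$ contribute nothing. On the supports, $z$ and $z'$ are positive, so $|z'-z|<|z'+z|$. The sum is therefore strictly larger for $\sigma_+$.
\end{proof}

The difference comes from neurons that cross from one bump to the other. A crossing requires $|a|\gtrsim\gamma^{-1/2}$ and so has probability $O(e^{-c/\gamma})$, which no order of the series sees. For the same two activations on fresh data, Theorem~\ref{thm:fresh} shows that the series misses nothing.

\section{Mapping the Reach of Perturbation Theory}\label{sec:map}

Ref.~\cite{yaida} sorts theories by the size of their coupling. At fixed depth and after finitely many steps, we can now also sort them by how much the weak-coupling series knows. We assume an analytic loss throughout.

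\begin{itemize}
\item \emph{Fresh data; any depth; admissible activation.}
The series converges at small coupling, and \eqref{eq:main} gives the predictions at all couplings. The predictions have no singularity between the NT and MU scalings.

\item \emph{Reused data; smooth activation.}
The series can diverge factorially (Theorem~\ref{thm:diverge}), and it need not determine the MU limit (Theorem~\ref{thm:twins}).

\item \emph{Reused data; one hidden layer; activation bounded and holomorphic in a strip around $\R$.}
Here a Borel-type transform recovers $F$ from its Taylor coefficients, regarded as polynomials in $\lambda_W^{(2)}$. Omit the additive output-bias term, fix $\xi$, and use the drives $\epsilon\xi$. In the variables $w_\alpha=\epsilon p_\alpha$, the recursion \eqref{eq:site} becomes
\[
z_\alpha=u_\alpha+\sum_{\beta\prec\alpha}\xi_\beta\big(\lambda_b^{(1)}+\lambda_W^{(1)}\Phi^{(0)}_{\alpha\beta}\big)w_\beta\,\sigma'(z_\beta),\qquad
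w_\alpha=w+\tau\sum_{\beta\prec\alpha}\xi_\beta\,\sigma(z_\beta),
\]
with $w=\epsilon a$ and $\tau=\gamma\lambda_W^{(2)}$. A small complex change in $(w,\tau)$ keeps every $z_\alpha$ inside the strip, uniformly in $u$. So $\Psi(w,\tau)\equiv\E_u[w_\alpha\sigma(z_\alpha)]$ is real analytic on $\R^2$. Now
\[
\epsilon F_\alpha(\epsilon\xi)=\E_a\big[\Psi(\epsilon a,\gamma\lambda_W^{(2)})\big].
\]
The coefficient of $\gamma^{i+j}(\lambda_W^{(2)})^j$ on the left is $\E[a^{2i}]$ times that of $w^{2i}\tau^j$ in $\Psi$. Dividing by these moments and continuing analytically recovers the part of $\Psi$ even in $w$, and hence $F_\alpha$. Thus, for one hidden layer, the failure in Theorem~\ref{thm:twins} cannot occur within this class, which includes tanh.

\item \emph{Reused data with jitter; any depth; smooth activation.}
Give each presentation its own small extra input coordinate, so that $\Phi^{(0)}$ becomes $\Phi^{(0)}+\delta^2I$. The protocol is fresh for every $\delta>0$. The predictions are continuous at $\delta=0$, because $\delta$ is an initial scalar in the master theorem. Every multi-pass MU prediction is therefore the limit, as $\delta\downarrow0$, of the sums \eqref{eq:main} for the jittered data.
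\end{itemize}

Several questions remain. Theorem~\ref{thm:diverge} does not cover GELU or SWISH, and it allows a null set of exceptional hyperparameters. We do not know whether the series of a deep tanh network on reused data can be summed without jitter. Our bounds are also not uniform in the depth or in the number of steps. They say nothing about limits in which depth grows with width, or about the end of training, where non-analytic behavior in the learning rate is known to occur~\cite{catapult}. Within these limits, strong coupling alone does not put a network beyond the reach of the hierarchy: on fresh data, the expansion around the frozen kernel determines the predictions at every coupling.

\appendix

\section{Smoothing Out the Kinks}\label{app:kinks}

Let $\sigma$ be admissible and the protocol fresh. Define $F$ by \eqref{eq:KS}--\eqref{eq:F} with the responses \eqref{eq:responses}. We show that $F$ is odd and that
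\begin{equation}\label{eq:goal}
F^{(n)}(\xi^{(n)})\to F(\xi)\quad\text{in probability whenever}\quad\xi^{(n)}\to\xi\quad\text{in probability},
\end{equation}
even if $\xi^{(n)}$ depends on the weights. Applying \eqref{eq:goal} step by step with the drives \eqref{eq:drive} then gives \eqref{eq:closed}, as Theorem~\ref{thm:fresh} requires.

\subsection{Smoothing the Limit}

Let $\sigma_\delta$ be the convolution of $\sigma$ with a $C^\infty$ probability density supported in $[-\delta,\delta]$. For small $\delta$ it is smooth in the sense of \S\ref{sec:review}. As $\delta\to0$, we have $\sigma_\delta\to\sigma$ uniformly. The derivatives $\sigma'_\delta$ are uniformly bounded, and they converge to $\sigma'$ uniformly on compact sets that avoid the kinks.

The bound \eqref{eq:dominate} is uniform in $\delta$ and locally uniform in $(K,S,A,B)$. Apply dominated convergence to \eqref{eq:integral} at each stage of the recursion. It shows that all the matrices for $\sigma_\delta$, and its value of $F(\xi)$, converge to those for $\sigma$. In particular, $F$ is odd. It also shows that, uniformly in small $\delta$, each $z_\alpha^{(\ell)}$ has a density bounded by $Ce^{-cz^2}$ and each $p_\alpha^{(\ell)}$ has a bounded fourth moment.

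\subsection{Comparing at Finite Width}

Run two networks of width $n$ from the same initialization. The first uses $\sigma$ and $\xi^{(n)}$. The second, marked by tildes, uses $\sigma_\delta$ and $\xi$. Write $\|v\|_q=(n^{-1}\sum_i|v_i|^q)^{1/q}$. Call a quantity \emph{negligible} if it tends to zero in probability when first $n\to\infty$ and then $\delta\to0$. We show, in the order of computation, that every difference between corresponding vectors is negligible in $\|\cdot\|_2$.

The initial $n\times n$ matrices have bounded operator norms with probability tending to one. The learned parts of the weights act through normalized inner products with earlier vectors, and the tilded vectors have bounded norms by the master theorem. The linear steps therefore preserve negligibility. So does the activation, because $\sigma$ is Lipschitz and $\sigma_\delta\to\sigma$ uniformly. For the backward signal,
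\[
\|\sigma'(z)p-\sigma_\delta'(\tilde z)\tilde p\|_2\leq C\|p-\tilde p\|_2+\|\tilde p\|_4\,\|\sigma'(z)-\sigma_\delta'(\tilde z)\|_4 .
\]
The first term is negligible by induction, and $\|\tilde p\|_4$ is bounded by the master theorem and the moment bound above.

The entries of the last factor are bounded. They are small unless $\tilde z_i$ is large, or $\tilde z_i$ is near a kink, or $|z_i-\tilde z_i|$ is not small. The first two exceptions occupy an arbitrarily small fraction of the coordinates, by the master theorem and the density bound. The third occupies a negligible fraction, by induction and Markov's inequality. The last factor is therefore negligible, which completes the induction.

By \eqref{eq:output}, the two rescaled outputs differ negligibly. The tilded one converges to $F(\xi)$ in the same order of limits, which proves \eqref{eq:goal}.

\end{document}
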